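# Beyond Convex Coupling: One Concave Direction Rules Out Polynomial Query Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo, Stich and Chatterjee reduce a two-player game with a jointly convex coupling to $\widetilde{\mathcal O}(\kappa)$ zero-sum problems, where $\kappa$ compares the smoothness of the coupling with the curvature of the zero-sum part. We ask how far convexity can be weakened in concave games whose zero-sum part is strongly convex-strongly concave. If the Hessian of the coupling may have *one* negative eigenvalue at each point, randomized algorithms need $2^{\Omega(\kappa^{1/8})}$ queries. This holds for a known quadratic zero-sum part, with dimension, diameter and $1/\varepsilon$ polynomial in $\kappa$. For the intermediate class of twice continuously differentiable quasi-convex couplings, $\widetilde{\mathcal O}(\kappa^9)$ gradient queries and exact zero-sum solves suffice in every dimension.

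## Optimization Problem

Player 1 picks $x\in X$ to minimize $g+h$, and Player 2 picks $y\in Y$ to minimize $g-h$. Write $z=(x,y)$ and $\mathcal H=(\nabla_xh,-\nabla_yh)$. We assume:

1. $Z=X\times Y$ is compact and convex, of diameter $D$;
2. the coupling $g$ is $C^2$, with $\|\nabla g\|\le M$ and $\|\nabla^2g\|\le\delta$ on $Z$;
3. $h$ is smooth, $\mu$-strongly convex in $x$ and $\nu$-strongly concave in $y$;
4. each player's loss is convex in that player's own strategy.

Put $\kappa=1+\delta/\min\{\mu,\nu\}$.

**Goal:** An $\varepsilon$-Nash equilibrium, that is, a point where no unilateral deviation gains more than $\varepsilon$.

**Special cases**, in increasing generality:

- $g$ is *convex*;
- $g$ is *quasi-convex* on an open convex set containing $Z$;
- $g$ has *index one*: $\nabla^2g(z)$ has at most one negative eigenvalue at every $z\in Z$.

A quasi-convex function has no strict local maximum along a line. Its Hessian is therefore positive semidefinite on $\nabla g(z)^\perp$, so it has index one.

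## Prior Results

**Convex coupling:**

- Iterative Coupling Linearization (ICL) [LSC26] uses $\mathcal O(\kappa\log(D^2/\varepsilon))$ gradients of $g$ and zero-sum subproblems.

**One concave direction:**

- A bimatrix game has an index-one coupling exactly when its payoff matrices sum to a matrix of rank at most one. Binary search solves these games in polynomial time [AGMS11], whereas rank three is PPAD-hard [Meh14].
- The same idea applies if $g+\frac\Lambda2\langle v,\cdot\rangle^2$ is convex for a known $v$. One runs ICL on $g+\frac\Lambda2(\langle v,\cdot\rangle-s)^2$ and bisects on $s$.
- If the negative eigenvalue stays uniformly above $-2\min\{\mu,\nu\}$, the unconstrained gradient dynamics contract areas. Their bounded trajectories then approach equilibria; see [WKM22].

**Lower bounds:**

- Exponential query bounds are known for Brouwer fixed points [HPV89, CT07] and for nonconvex-nonconcave minimax problems [BCCH26]. These statements do not restrict the index. We know of no such bound for index-one couplings.

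**Question:**

DOES A POLYNOMIAL REDUCTION TO ZERO-SUM GAMES SURVIVE ONE CONCAVE DIRECTION?

In general it does not (Theorem 1). For quasi-convex couplings it does (Theorem 2).

## Motivating Applications

- **TRANSACTION FEES.** Let the coupling be $\langle Cx,y\rangle$, and move half of each player's strong convexity into it. The resulting Hessian has one negative eigenvalue for each singular value of $C$ above $\frac12\sqrt{\mu\nu}$. The assumption in [LSC26] is that there are none. Index one is the next case, and for nonlinear fees the concave direction can vary with $z$.

- **SATURATING INCENTIVES.** An increasing function of a convex joint cost is quasi-convex, and such games need not be monotone. On $[-1,1]^2$, take $g=-\frac38(x+y+3)^2$ and $h=\frac12(x^2-y^2)+\frac94(x-y)$. The equilibria are $(0,0)$ and $\pm(1,1)$.

## Hard Instance and Lower Bound Analysis

**Technical insights.** As in [HPV89], we hide a long path and push the players along it. The difficulty is to attract the whole space to the path using only one concave direction. The distance to the path is unsuitable, because three of its pieces can be equally near. We use a path that places and removes pebbles recursively, in the spirit of [Ben89], and an asymmetric weighted distance that has no such ties. Hiding coordinates in random directions is a standard device; see [CDHS20].

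Throughout this section, $\tau\le1/5000$ is a positive absolute constant fixed in Proposition 4, and $n$ is sufficiently large. Put
$$N=2^n,\qquad R=32n,\qquad c_j=1+\tfrac j{2n}\quad(0\le j\le2n).$$
Then $c_j\in[1,2]$ and $c_{j+1}/c_j\ge1+\frac1{4n}$.

**The path.** A *block* of rank $k$ is a dyadic interval $I\subseteq[N]$ of size $2^k$. For $k\ge1$, let $A,B$ be its left and right halves, with last elements $a,b$. We define a path $\Gamma_I\subset[0,1]^I$ from $0$ to the unit vector $\mathbf e_{\max I}$. If $I=\{i\}$, it raises $w_i$ from 0 to 1. Otherwise it has three phases:

1. follow $\Gamma_A$, with $w_B=0$;
2. follow $\Gamma_B$, with $w_A=\mathbf e_a$;
3. lower $w_a$ to 0.

By induction, $\Gamma=\Gamma_{[N]}$ is a simple path along edges of the cube, and its points have at most $n+1$ nonzero coordinates. The *stage* of an edge is the largest index in the support of its initial vertex, or 0 for the first edge. An edge of stage $j$ is supported on $[j+1]$, and $w_j=1$ on it if $j\ge1$.

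**Potential function.** For $w\in\mathbb R^N$, omitting empty maxima, let
$$P_J=\max_{i\in J}Rw_i,\qquad T_I=\max\{P_{I\setminus\{\max I\}},\,1-w_{\max I}\}.$$
Set $\phi_I=0$ at rank 0. At rank $k\ge1$, set $\phi_I=\min\{\Pi_1,\Pi_2,\Pi_3\}$, with one term for each phase:
$$\Pi_1=\max\{\phi_A,\,c_{2k-1}P_B\},\quad \Pi_2=\max\{c_{2k-1}T_A,\,\phi_B\},\quad \Pi_3=c_{2k}\max\{P_{A\setminus\{a\}},\,T_B\}.$$
Finally, let $\phi$ be the maximum of $\phi_{[N]}$ and the *wall* $R\max_i\max\{-w_i,w_i-1\}$.

Induction through $\Pi_1$ gives the first bound below, and $\Pi_3$ gives the second:
$$\phi_I\le c_{2k}[P_I]_+,\qquad \phi_I\le c_{2k}[T_I]_+.\tag{1}$$

Distributing maxima over minima gives $\phi_{[N]}=\min_eC_e$, where $e$ ranges over the edges of $\Gamma$. Here $C_e$ is the maximum of a term $cRw_i$ for each coordinate equal to 0 on $e$, a term $c(1-w_i)$ for each coordinate equal to 1 on $e$, and possibly 0. The factors $c$ lie in $[1,2]$. Hence, for $t\ge0$,
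$$C_e(w)\le t\ \text{ and }\ \mathrm{wall}(w)\le t\quad\Longrightarrow\quad \operatorname{dist}_\infty(w,e)\le t.\tag{2}$$

**Smoothing.** Write $\phi$ as a binary tree of max and min gates, following the recursion and using balanced trees for the long maxima. Its depth is at most $5n$. Each leaf is an affine function of one coordinate, with slope at most $2R$ in absolute value.

Let $r=\tau/(600n^2)$. Choose a smooth even convex $\alpha$ with $\alpha(s)=|s|$ for $|s|\ge r$ and $\alpha''=\mathcal O(1/r)$. Replace each gate with inputs $f_1,f_2$ by
$$\tfrac12(f_1+f_2)\pm\tfrac12\alpha(f_1-f_2),$$
using $+$ for max and $-$ for min. Call the result $\tilde\phi$.

An input of a smoothed gate is *ignored* if it loses to the other input by at least $r$. A node is *active* if neither it nor an ancestor is ignored. Smoothing changes each node by at most $2.5nr$, and an input that is not ignored is within $1.5r$ of its gate. Therefore
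$$\text{the unsmoothed value of an active node is within }\rho:=\tfrac{\tau}{40n}\text{ of }\phi(w).\tag{3}$$

**Proposition 1.** *Let $t=\phi(w)\ge\tau$ and $\theta=\tau/(4R)$.*

*(i) At most one min gate has two active inputs. If one does, then $w$ is within $\ell_\infty$-distance $t+\rho$ of two different edges of $\Gamma$.*

*(ii) At some vertex of $\Gamma$, all leaves that are active at $w$ are nonpositive.*

*(iii) If an active leaf involves $w_i$, then $|w_{i'}|>\theta$ for some $i'\ge i$.*

*Proof.* All values in this proof are unsmoothed. Note that
$$(1+\tfrac1{4n})(t-\rho)>t+\rho=:t'.\tag{4}$$
Consider an active node $\phi_I$. Its value is positive, so its rank $k$ is at least 1. We claim that
$$\Pi_3\text{ is active}\quad\Longrightarrow\quad Rw_b>t'.\tag{5}$$
Suppose instead that $\Pi_3\le t'$ and $Rw_b\le t'$. From $c_{2k}(1-w_b)\le t'$ we get $c_{2k}\le(1+2/R)t'$. The wall gives $-Rw_a\le t'$, so $c_{2k}(1-w_a)\le(1+4/R)t'$. Combining this with $\Pi_3\le t'$ and (1) for $B$ gives
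$$\Pi_2\le\frac{c_{2k-1}}{c_{2k}}\Big(1+\frac4R\Big)t'\le\Big(1-\frac1{10n}\Big)t'<t-\rho.$$
This contradicts (3) for $\phi_I\le\Pi_2$, and proves (5).

By (5), $\Pi_1$ and $\Pi_3$ are never both active. By (1) and (4), if $\phi_A$ is active then $\Pi_2$ is not, and if $\phi_B$ is active then neither $\Pi_1$ nor $\Pi_3$ is. So the active blocks form a nested chain. Each has exactly one active $\Pi_j$, except that the last may have two consecutive ones.

(i) Only the last block can contain a min gate with two active inputs, and it contains at most one. Each of its two active terms then supplies an edge with $C_e\le t'$. Indeed, the remaining terms of $C_e$ are bounded by active terms of larger blocks. Now apply (2).

(ii) On the last block, take $\mathbf e_a+\mathbf e_b$ if $\Pi_3$ is active, and $\mathbf e_a$ otherwise. Going up the chain, extend this vertex by $0$ on $B$ when the active child is $A$, and by $\mathbf e_a$ on $A$ when it is $B$. All active leaves of $\phi_{[N]}$ vanish at the resulting vertex. Wall leaves are nonpositive at every vertex, which also covers the case of an empty chain.

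(iii) Active leaves exceed $\tau/2$. This settles the leaves $cRw_i$ and the wall leaves, and (5) settles the leaf $c(1-w_b)$ of $\Pi_3$. There remains the leaf $c(1-w_a)$ of $\Pi_2$. If $\Pi_2$ is active, then (1) and (4) give $\phi_A<t-\rho\le\Pi_1$. Hence $c_{2k-1}P_B\ge t-\rho$, and some coordinate in $B$ exceeds $\theta$. ∎

**Hiding the path.** Let $d=n^{10}$, and let $Y\subset\mathbb R^d$ be the ball of radius $3\sqrt n$ about the origin. Let $V$ have unit rows $v_1,\dots,v_N\in\mathbb R^d$ satisfying
$$|\langle v_i,v_j\rangle|\le n^{-4}\qquad(i\ne j).\tag{6}$$
From now on $w=Vy$.

Fix a smooth $q$ with $0\le q''\le2$ such that $q=0$ on $(-\infty,5\tau]$, $q'=1$ on $[1-5\tau,\infty)$, and $|q'(s)-s|\le10\tau$ on $[0,1]$. Its role is to cancel, along the path, the pull toward the origin caused by strong convexity. Using the smoothed max gate, define
$$G(y)=n^2\cdot\widetilde{\max}\Big\{\tilde\phi(w),\ 3\tau-n^{-2}\textstyle\sum_iq(w_i)\Big\}.$$
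Let $\pi\in[0,1]$ be the derivative of this gate in its first input. With $q'$ applied coordinatewise,
$$\nabla G=V^\top\big(\beta-(1-\pi)q'(w)\big),\qquad \beta:=n^2\pi\nabla\tilde\phi(w).$$

By (6), any set of at most $n^4$ rows has Gram matrix of norm at most 2. So for $y\in Y$, the squares of any $n^4$ coordinates of $w$ sum to at most $18n$, and fewer than $n^4$ coordinates exceed $5\tau$. It follows that
$$\textstyle\sum_iq(w_i)\le18n,\qquad\|V^\top q'(w)\|\le12\sqrt n,\qquad\|V^\top\operatorname{diag}(q''(w))V\|\le4.\tag{7}$$
The second input of the gate thus lies in $[2\tau,3\tau]$, and
$$\pi>0\ \Rightarrow\ \phi(w)\ge\tau,\qquad\quad \pi<1\ \Rightarrow\ \phi(w)+\rho\le4\tau.\tag{8}$$

**Proposition 2.** *On $Y$, the function $G$ has index one and $\|\nabla^2G\|=\mathcal O(n^7)$. If $|w_i|<\theta$ for all $i>j$, then replacing those coordinates by 0 does not change the value of $G$.*

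*Proof.* Define the weight of a node as the derivative of $\tilde\phi$ with respect to that node. Weights are nonnegative and vanish on inactive nodes. They sum to 1 over the leaves, and to at most 1 over the gates of each depth. By the chain rule, $\nabla\tilde\phi$ is the weighted average of the leaf gradients, and
$$\nabla^2\tilde\phi=\sum_{\text{gates}}\pm\tfrac12\,\text{weight}\cdot\alpha''(f_1-f_2)\,(\nabla f_1-\nabla f_2)(\nabla f_1-\nabla f_2)^\top.$$
Every node has a gradient of $\ell_1$-norm at most $2R$. Together with (7), this gives $\|\nabla^2G\|=\mathcal O(n^2\cdot nR^2/r)=\mathcal O(n^7)$.

The matrix $\nabla^2G$ is a positive semidefinite matrix minus rank-one terms of two kinds.

- Terms from min gates with two active inputs. These require $\pi>0$, and Proposition 1(i) allows at most one.
- Terms from coordinates $w_i\in(5\tau,1-5\tau)$. These require $\pi<1$. Then $w$ is within $4\tau$ of an edge by (2) and (8), so there is at most one.

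The two kinds cannot occur together. A point within $4\tau$ of two different cube edges has no coordinate in $(5\tau,1-5\tau)$. Hence $G$ has index one.

For the last claim, shrink the coordinates $i>j$ linearly to 0. The sum $\sum_i q(w_i)$ stays constant, so (8) persists. By Proposition 1(iii), $\beta_i=0$ for $i>j$ all along the way. ∎

**The drift.** For each edge $e$, take a smooth cutoff $\chi_e:\mathbb R^d\to[0,1]$ that equals 1 within distance $1/20$ of the unit segment $V^\top e$ and vanishes beyond distance $1/4$. A product of fixed axial and radial profiles does this. It depends only on the segment, and its first two derivatives are bounded by absolute constants.

Let $\vec e\in\{\pm\mathbf e_i\}$ be the direction of $e$, and put
$$\omega(y)=50\tau\sum_e\chi_e(y)\,\vec e,\qquad E=V^\top\omega,\qquad \mathcal G(y)=y+\nabla G(y)-E(y).$$
Disjoint faces of the cube are at distance at least 1, and $V^\top$ preserves distances on $\Gamma$ up to a factor $1\pm o(1)$. So only the cutoffs of consecutive edges overlap. Consequently $\|E\|\le100\tau$, and the first two derivatives of $E$ are bounded by an absolute constant times $\tau$.

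**Proposition 3.** *If $y\in Y$ and $\langle\mathcal G(y),y-y'\rangle\le n^{-2}$ for all $y'\in Y$, then $\langle v_N,y\rangle>1/2$.*

*Proof.* **Step 1: $\pi$ is small.** Suppose $\pi>0$. Let $p\in\Gamma$ be any point at which all active leaves are nonpositive; Proposition 1(ii) provides one. These leaves exceed $\tau/2$ at $w$, and $\|VV^\top p-p\|_\infty\le(n+1)n^{-4}$. Hence
$$\langle V^\top\beta,\,y-V^\top p\rangle\ge n^2\pi\tau/4.\tag{9}$$
The other terms of $\mathcal G$ have norm $\mathcal O(\sqrt n)$ by (7). Testing with $y'=V^\top p$ gives $\pi=\mathcal O(1/n)$, and so $\|\beta\|_1=\mathcal O(n^2)$. Both bounds also hold when $\pi=0$.

**Step 2: $y$ is near the path.** By (2) and (8), $w$ is within $4\tau$ of an edge. Now let $p\in\Gamma$ be obtained from $w$ by rounding each coordinate that is within $5\tau$ of 0 or 1.

If $\pi>0$, every active leaf has value in $(\tau/2,4\tau]$ and therefore vanishes at $p$.  So (9) holds for this $p$, and
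$$\text{each }\beta_i\text{ is zero or has the sign of }w_i-p_i\ne0.\tag{10}$$
Both statements are trivial if $\pi=0$.

The vector $p-(1-\pi)q'(w)$ has at most $n+1$ nonzero entries and norm at most $10\tau+o(1)$. Testing with $y'=V^\top p$ gives
$$\|y-V^\top p\|^2\le n^{-2}+115\tau\|y-V^\top p\|.$$
Thus $\|y-V^\top p\|\le1/20$. In particular, the unit ball about $y$ lies in $Y$, so $\|\mathcal G(y)\|\le n^{-2}$. Taking inner products with $v_i$ and using (6),
$$w_i-(1-\pi)q'(w_i)+\beta_i=\omega_i+\mathcal O(n^{-2})\qquad\text{for every }i.\tag{11}$$

**Step 3: $p$ is the last vertex.** Suppose $p$ is interior to an edge with free coordinate $i$. Then $|\omega_i|=50\tau$, because consecutive edges move different coordinates. Also $\beta_i=0$ by (10). The left side of (11) is at most $10\tau+\pi$ in absolute value, a contradiction.

Suppose $p$ is a vertex with an outgoing edge $e$, whose free coordinate is $j$. Then $q'(w)=p$, and (11) becomes
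$$(w_i-p_i)+\beta_i=\omega_i-\pi p_i+\mathcal O(n^{-2}).$$
By (10), the two terms on the left cannot have opposite signs. The vector $\omega$ is supported on the free coordinates of the edges at $p$. For every other $i$ we therefore have
$$w_i\le\mathcal O(n^{-2})\ \text{ if }p_i=0,\qquad 1-w_i\le\mathcal O(1/n)\ \text{ if }p_i=1.$$
These inequalities also hold for the free coordinate of the incoming edge, where $\omega_i$ points out of the cube. Thus $\phi_{[N]}\le C_e(w)\le\mathcal O(1/n)$, and only wall leaves can contribute to $\beta$.

On the other hand, $\omega_j$ points into the cube. Hence $0<w_j<1$ and $\beta_j=0$. Equation (11) now gives $5\tau\ge50\tau-\mathcal O(1/n)$, a contradiction.

It follows that $p=\mathbf e_N$, and so $w_N\ge1-5\tau$. ∎

**The game.** Player 1 will approximately imitate Player 2, as in imitation games [MT10]. Let $X\subset\mathbb R^d$ be the ball of radius $3\sqrt n+1$ about the origin. Put $S=n^4$ and $s=S(x-y)$. Let $\chi(s)$ be a fixed smooth radial cutoff, equal to 1 for $\|s\|\le1$ and to 0 for $\|s\|\ge2$. Define
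$$f=\tfrac12\|s\|^2-2\chi(s)\langle s,E(y)\rangle+2\|E(y)\|^2,$$
$$h=\tfrac18\|x\|^2-\tfrac18\|y\|^2+\tfrac S4\langle x,y\rangle,\qquad g=f-h+G(y)+\tfrac{S+1}4\|y\|^2.$$

**Proposition 4.** *For a sufficiently small absolute constant $\tau$, this game satisfies Assumptions 1–4 with $\mu=\nu=\frac14$, $\delta=3n^8$ and $M=n^9$, and $g$ has index one. Every $n^{-14}$-Nash equilibrium satisfies $\langle v_N,y\rangle>1/2$.*

*Proof.* In the variables $(s,y)$, the Hessian of $\psi=f-\frac12\|s\|^2$ is bounded by an absolute constant times $\tau$. Fix $\tau$ so that this bound is at most $1/10$. Substituting $x=y+s/S$ gives
$$g-G=\big(\tfrac12-\tfrac1{8S^2}\big)\|s\|^2-\tfrac14\big(1+\tfrac1S\big)\langle s,y\rangle+\tfrac14\|y\|^2+\psi.$$
The quadratic part has Hessian at least $\frac15I$. So $g-G$ is convex, and $g$ has index one by Proposition 2.

Up to terms depending only on the opponent, the two losses are
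$$f\qquad\text{and}\qquad f+\tfrac S4\|x-y\|^2+G(y)+\tfrac12\|y\|^2.$$
Since $\|\nabla^2G\|=o(S^2)$, each is $S^2/2$-strongly convex in its own variable. Both of them, and $g$, are $3S^2$-smooth. Also $\|\nabla g\|=\mathcal O(S^2\sqrt n)$.

For $\|s\|\le1$ we have $f=\frac12\|s-2E(y)\|^2$. Player 1's best response is therefore $\hat x=y+2E(y)/S\in X$. The full gradient of $f$ vanishes at $(\hat x,y)$, so Player 2's gradient there is exactly $\mathcal G(y)$.

At an $\varepsilon$-Nash equilibrium, strong convexity gives $\|x-\hat x\|\le2\sqrt\varepsilon/S$. Player 2's gradient is then within $6S\sqrt\varepsilon$ of $\mathcal G(y)$. For any $y'\in Y$, apply smoothness to the deviation $y+t(y'-y)$ with $t=\sqrt{\varepsilon/n}/S$. This yields
$$\langle\mathcal G(y),y-y'\rangle\le\mathcal O(S\sqrt{n\varepsilon}).$$
For $\varepsilon=n^{-14}$ the right side is below $n^{-2}$, and Proposition 3 applies. ∎

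**Theorem 1 (Main lower bound).** *For every sufficiently large $n$, there are balls $X,Y\subset\mathbb R^{n^{10}}$ of radius $\mathcal O(\sqrt n)$ and a quadratic $h$ with $\mu=\nu=\frac14$ for which the following holds. Consider a randomized algorithm that knows $h$ and makes fewer than $2^n$ queries in $Z$, each returning the value and all derivatives of $g$. There is a $C^\infty$ index-one coupling, satisfying Assumptions 1–4 with $\delta=3n^8$ and $M=n^9$, on which the algorithm finds an $n^{-14}$-Nash equilibrium with probability at most $2^{-n}$.*

*Proof.* Draw $v_1,\dots,v_N$ independently and uniformly from the unit sphere. Define $g^{(j)}$ like $g$, but set $w_i=0$ in $G$ for $i>j$, and keep only edges of stage at most $j$ in $E$. Then $g^{(j)}$ depends only on $v_1,\dots,v_{j+1}$.

Under (6), $g=g^{(j)}$ on the relatively open subset of $Z$ where $|\langle v_i,y\rangle|<\theta$ for all $i>j$. For $G$, this is Proposition 2. For $E$, it holds because an edge of stage $i\ge1$ has $\langle v_i,y\rangle>1/2$ on the support of its cutoff.

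Assume that the algorithm makes exactly $N-1$ queries, and regard its output as query $N$. Simulate it by answering query $j$ with $g^{(j-1)}$. The point $y_j$ of query $j$ is then independent of $v_j,\dots,v_N$.

For a uniform unit vector $v$ and a fixed unit vector $u$, we have $\Pr(|\langle v,u\rangle|\ge t)\le2e^{-dt^2/2}$. Also $\theta/(3\sqrt n)\ge n^{-4}$. So, except with probability $4N^2e^{-n^2/2}\le2^{-n-1}$, condition (6) holds and $|\langle v_i,y_j\rangle|<\theta$ for all $i\ge j$.

On this event, the simulation coincides with the run on $g$, and Proposition 4 shows that the output fails. Conditioning on (6) and averaging over $V$ gives the required instance. ∎

Since $h$ is known, the bound holds even when zero-sum subproblems are free.

## Algorithm and Convergence Analysis

Now let $g$ be quasi-convex. Rescale the losses so that $\min\{\mu,\nu\}=1$, and assume without loss of generality that $\delta\ge1$. Let $\mathcal A$ be the sum of $\mathcal H$ and the normal cone of $Z$. It is 1-strongly monotone. An exact ICL subproblem evaluates $J_\eta=(I+\eta\mathcal A)^{-1}$, which is $(1+\eta)^{-1}$-Lipschitz.

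**Technical insights.** We start at the zero-sum equilibrium and lower the level of $g$ until its multiplier reaches 1. A quadratic penalty on $g$ compensates locally for the concave direction. This is the classical convexification behind augmented Lagrangians [Deb52, Hes69].

Put $\varepsilon_0=\varepsilon/(2D)$ and $\bar\sigma=1/(512\delta^2)$, and fix $0<\xi\le\bar\sigma\varepsilon_0/2$. Call $(z,\lambda)$ *balanced* if
$$\operatorname{dist}\big(0,\mathcal A(z)+\lambda\nabla g(z)\big)\le\xi.$$
By Assumption 4,
$$(z,\lambda)\text{ balanced and }|1-\lambda|\,\|\nabla g(z)\|\le\varepsilon_0\quad\Longrightarrow\quad z\text{ is }\varepsilon\text{-Nash}.\tag{12}$$

**Proposition 5.** *Let $(z,\lambda)$ be balanced, with $0\le\lambda<1$ and $\gamma=\|\nabla g(z)\|>\varepsilon_0$. Put*
$$\Lambda=32\delta^2/\gamma^2,\qquad \ell_\sigma(\cdot)=[\lambda+\sigma+\Lambda(g(\cdot)-g(z))]_+.$$
*For each $\sigma\in[0,\bar\sigma]$, $\mathcal O(\delta^2\log(M/\xi))$ queries and subproblems produce a balanced pair $(z(\sigma),\lambda(\sigma))$ with $\lambda(\sigma)=\ell_\sigma(z(\sigma))$. We take $z(0)=z$. These pairs satisfy:*

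*(i) $\Lambda|g(z(\sigma))-g(z)|\le\frac12$ and $g(z(\sigma))\le g(z)+4M\xi$;*

*(ii) if $|\sigma-\sigma'|\le\bar\sigma\varepsilon_0/(3M)$, then $|\lambda(\sigma)-\lambda(\sigma')|\,\|\nabla g(z(\sigma))\|\le\varepsilon_0$.*

*Proof.* Let $\mathcal B$ be the set of points of $Z$ within distance $4\bar\sigma\gamma$ of $z$. On $\mathcal B$ we have
$$\gamma/2\le\|\nabla g\|\le2\gamma,\qquad \Lambda|g-g(z)|\le\tfrac12,\qquad \ell_\sigma\le2.$$
Let a unit vector $u$ have component $a$ along $\nabla g$. Since $\nabla^2g$ is positive semidefinite on $\nabla g^\perp$, we have $u^\top\nabla^2g\,u\ge-2\delta|a|$. Therefore
$$-\tfrac12\le-4\delta|a|+8\delta^2a^2\le u^\top\big(\ell_\sigma\nabla^2g+\Lambda\nabla g\nabla g^\top\big)u\le130\delta^2.$$
Along any segment, the derivative of $\ell_\sigma\nabla g$ is given almost everywhere by this matrix or by zero. So $\mathcal A+\ell_\sigma\nabla g$ is $\frac12$-strongly monotone on $\mathcal B$.

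With $\eta=1/(130\delta^2)$, the map $J_\eta\circ(I-\eta\ell_\sigma\nabla g)$ is $\frac{1+\eta/2}{1+\eta}$-Lipschitz on $\mathcal B$. It moves $z$ by at most $\frac{\eta}{1+\eta}\,2\bar\sigma\gamma$, so it maps $\mathcal B$ into itself. The residual after a step is at most $2/\eta$ times the step length. Iterating from $z$ gives a balanced pair within the stated count.

(i) Only the second bound remains. If $g(z(\sigma))>g(z)$, then $\lambda(\sigma)=\ell_0(z(\sigma))+\sigma$, and quasi-convexity gives $\langle\nabla g(z(\sigma)),z(\sigma)-z\rangle\ge0$. Strong monotonicity of $\mathcal A+\ell_0\nabla g$ then yields $\|z(\sigma)-z\|\le4\xi$.

(ii) Strong monotonicity gives $\|z(\sigma)-z(\sigma')\|\le4\xi+4\gamma|\sigma-\sigma'|$. Hence
$$2\gamma|\lambda(\sigma)-\lambda(\sigma')|\le512\delta^2\xi+514\delta^2\gamma|\sigma-\sigma'|\le\varepsilon_0.\qquad∎$$

**Algorithm 1** (ICL with a falling level)

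1. Let $z_0$ be the saddle point of $h$, and set $\lambda_0=0$ and $t=0$.
2. If $\|\nabla g(z_t)\|\le\varepsilon_0$, return $z_t$.
3. Apply Proposition 5 to $(z_t,\lambda_t)$ with $\sigma=\bar\sigma$. If $\lambda(\bar\sigma)<1$, take the resulting pair as $(z_{t+1},\lambda_{t+1})$, increase $t$, and go to step 2.
4. Otherwise bisect $[0,\bar\sigma]$, maintaining $\lambda(\sigma)<1\le\lambda(\sigma')$, until Proposition 5(ii) applies. Return $z(\sigma)$.

**Theorem 2.** *Suppose Assumptions 1–4 hold and $g$ is quasi-convex on an open convex set containing $Z$. For a suitable $\xi$, Algorithm 1 finds an $\varepsilon$-Nash equilibrium using*
$$\mathcal O\big(\kappa^9\log^2(2+\kappa MD/\varepsilon)\big)$$
*evaluations of $(g,\nabla g)$ and exactly solved zero-sum subproblems.*

*Proof.* Correctness follows from (12), so it remains to count iterations. We may assume $M>\varepsilon_0$. Suppose that $T$ iterations finish without entering step 4 or returning, and that $4M\xi T\le\varepsilon_0^2$.

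For $t<T$, put $\gamma_t=\|\nabla g(z_t)\|$. Strong monotonicity of $\mathcal A$ gives $\|z_t-z_0\|\le2\gamma_t$, and so $g(z_0)-g(z_t)\le4\delta\gamma_t^2$. By Proposition 5(i), the sequence
$$m_t=g(z_0)-g(z_t)+\varepsilon_0^2+4M\xi t$$
is nondecreasing. It satisfies $\varepsilon_0^2\le m_t\le6\delta\gamma_t^2\le6\delta M^2$.

Call an iteration *long* if it lowers $g$ by at least $\bar\sigma/(2\Lambda)=\gamma_t^2/(2^{15}\delta^4)$. A long iteration multiplies $m_t$ by at least $1+\Omega(\delta^{-5})$. There are thus $\mathcal O(\delta^5\log(2\delta M/\varepsilon_0))$ long iterations.

A long iteration lowers $\lambda_t$ by at most $\frac12$, and every other iteration raises it by at least $\bar\sigma/2$. Since $\lambda_T<1$,
$$T\le T_0:=\mathcal O\big(\delta^7\log(2\delta M/\varepsilon_0)\big).$$
Take $T_0$ to be an integer and $\xi=\min\{\bar\sigma\varepsilon_0/2,\ \varepsilon_0^2/(4M(T_0+1))\}$. Then $T_0+1$ such iterations are impossible. The bisection adds $\mathcal O(\log(2M/\varepsilon_0))$ calls to Proposition 5. Multiplying by the cost of one call proves the bound. ∎

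**Scope.** We have not optimized the exponents. The hard games have $\delta\gg\mu+\nu$. They rule out extending ICL's polynomial dependence on $\kappa$ to index one, but they lie outside the acceleration regime of [LSC26]. We do not determine the complexity of index-one games when $\kappa$ is a large constant.
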